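\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{One Loan, Two Repayments: Credit Fairness, Efficiency, and Strategyproofness Are Incompatible for Three or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online mechanisms that divide a pooled resource, over an unbounded number of rounds, among agents with capped linear utilities. Zahedi and Freeman proved that no anonymous mechanism is credit fair, Pareto efficient, and strategyproof, and asked whether anonymity is needed. We give a short, self-contained proof that does not use anonymity and applies to any three or more agents with any positive endowments. The proof rests on one observation: a debtor who competes with a large enough creditor must repay that creditor, no matter who made the original loan. Using this observation twice, we show that an agent can make one loan and be repaid for it two times.
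\end{abstract}

\section{Introduction}

In this paper, we revisit a pool of resources shared by agents whose needs change from round to round. An agent who needs little today lends to the others, and would like the loan to count in their favor later. Zahedi and Freeman~\cite{ZF} formalize this expectation as \emph{credit fairness}, which asks that allocations respect a ledger of lending and borrowing.

Two other requirements are standard. \emph{Pareto efficiency (PE)} forbids wasting a unit that some agent wants, and \emph{strategyproofness (SP)} forbids profitable misreports. The impossibility theorem of Zahedi and Freeman~\cite[Theorem~3]{ZF} states that an anonymous mechanism, one that ignores the agents' names, cannot have all three properties. Their proof computes the allocations and credit balances in two runs of a five-round instance with three equally endowed agents. It invokes their theorem that credit fairness and PE imply \emph{sharing incentives (SI)}, and it uses anonymity to settle a tie. They leave open whether anonymity can be dropped.

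Our aim is to replace this computation with a short argument. We first note that credit balances can be adjusted at will, by rounds in which demand exactly equals supply. We may therefore choose the balances at which agents compete, and we choose them so that the mechanism has no discretion. The manipulation then takes three steps. Agent~1 gives up some resources to agent~2, which leaves agent~1 with more credit and agent~2 with less. Agent~1 uses the extra credit to recover the loss from agent~3. Finally, agent~1 collects agent~2's debt as well.

No tie ever arises, so the argument needs neither anonymity nor equal endowments. It proves the impossibility for every $n\ge3$ and all positive endowments, which includes the theorem of~\cite{ZF} and answers their question. Table~\ref{tab:compare} compares the two proofs. Our instance has more rounds than theirs, but only three of its rounds need to be examined, and two of those are settled by the same lemma.

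\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
 & \textbf{Proof in~\cite{ZF}} & \textbf{This paper}\\
\midrule
Uses anonymity & Yes & No\\
Invokes the SI theorem & Yes & No\\
Tabulates allocations and balances & Yes & No\\
Agents and endowments & $n=3$, all $e_i=1$ & any $n\ge3$, any $e_i>0$\\
Length of the instance & 5 rounds & finite (6 rounds for $n=3$, $e_i=1$)\\
\bottomrule
\end{tabular}
\caption{\textbf{Comparison of the two proofs} of the impossibility theorem.}
\label{tab:compare}
\end{table}

\section{Related Work}

The closest work is that of Zahedi and Freeman~\cite{ZF}, from whom we take the model and the axioms. Our Lemma~\ref{lem:ledger} is their Lemma~1. We prove it again by a condensed form of their argument, so that nothing below depends on a cited result.

The pattern of the manipulation goes back to Freeman, Zahedi, Conitzer, and Lee~\cite{FZCL}, who show that dynamic max-min fairness is not SP. In their example, an agent underreports against one rival, gains against a second, and then meets the first again. The instance of~\cite{ZF} follows this pattern, and so does ours. What we add is the free adjustment of balances, and the idea of putting the manipulator \emph{in debt} before the second encounter. This makes both repayments instances of a single lemma.

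Fikioris, Agarwal, and Tardos~\cite{FAT} bound the gain from misreporting under dynamic max-min fairness by tracking how the difference between a truthful run and a deviating run moves among the agents. We track the same kind of difference, but use it to force a gain under every credit-fair and PE mechanism. Credits for lending also appear in the Karma mechanism of Vuppalapati et al.~\cite{Karma}, which is part of the motivation for credit fairness.

\section{Preliminaries}

There are $n$ agents and rounds $t=1,2,\ldots$. Agent $i$ brings an \emph{endowment} $e_i>0$ to every round. We write $E=\sum_i e_i$ and $E_{-i}=E-e_i$. In each round, agent $i$ has a demand $d_i\ge0$ and submits a report $d'_i\ge0$. A \emph{mechanism} maps the reports received so far to allocations $a_i\ge0$ with $\sum_i a_i\le E$. Agent $i$'s utility in the round is $\min(a_i,d_i)$, and utilities add across rounds. We write $u'_i=\min(a_i,d'_i)$ for the utility according to the report. Round indices are omitted throughout.

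\paragraph{Properties of Mechanisms.} The following definitions are those of~\cite{ZF}.

\begin{definition}
A mechanism is \emph{Pareto efficient} if $\sum_j u'_j=E$ in every round in which $a_i<d'_i$ for some agent $i$.
\end{definition}

\begin{definition}
A mechanism is \emph{strategyproof} if, for every $t$ and all fixed reports of the other agents, reporting truthfully maximizes an agent's total utility over the first $t$ rounds.
\end{definition}

A \emph{credit system} gives each agent $i$ a real balance $c_i$ at the start of each round, as a function of past reports and allocations. All balances are initially zero, and $\Delta c_i$ denotes the change in $c_i$ over the round.

\begin{definition}
A mechanism is \emph{credit fair} if some credit system satisfies the following conditions for every report history, every round, and every agent $i$:
\begin{enumerate}[label=(CF\arabic*),leftmargin=4em,itemsep=1pt]
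\item $\min(0,e_i-u'_i)\le\Delta c_i\le\max(0,e_i-u'_i)$;
\item if $\sum_{j\ne i}u'_j>E_{-i}$, then $\Delta c_i\ge\sum_{j\ne i}u'_j-E_{-i}$;
\item $\sum_j\Delta c_j\le0$;
\item $a_i\ge\min\bigl(d'_i,\,e_i+\min(0,c_i)\bigr)$; and
\item if $a_i>\max(0,e_i+c_i)$, then $a_j\ge\min(d'_j,\,e_j+c_j)$ for every agent $j$.
\end{enumerate}
\end{definition}

The first three conditions govern the ledger, and the last two say what a balance entitles an agent to receive.

\section{The Impossibility Theorem}

\subsection{Forced Allocations}

For the three lemmas below, fix a credit-fair and PE mechanism and a credit system for it. We start by showing that the ledger is exact whenever there is no spare supply.

\begin{lemma}[{\cite[Lemma~1]{ZF}}]\label{lem:ledger}
In a round with $\sum_i d'_i\ge E$, the allocations sum to $E$, and every agent $i$ has $a_i\le d'_i$ and $\Delta c_i=e_i-a_i$.
\end{lemma}

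\begin{proof}
We have $\sum_i u'_i\ge E$: directly if every report is met, and by PE otherwise. Since $u'_i\le a_i$ and $\sum_i a_i\le E$, it follows that $a_i=u'_i\le d'_i$ for all $i$ and that $\sum_i a_i=E$. Now $\Delta c_i\ge e_i-a_i$, by (CF1) if $a_i\ge e_i$ and by (CF2) if $a_i<e_i$. These lower bounds sum to zero, so (CF3) makes each of them an equality.
\end{proof}

As a consequence, a third agent lets us set two balances however we like.

\begin{lemma}\label{lem:transfer}
Let $n\ge3$, and fix two agents and a real number for each. There is a finite sequence of report profiles that, after any history, changes the two agents' balances by these numbers. The allocations and credit changes in these rounds do not depend on the history.
\end{lemma}

\begin{proof}
Suppose that agent $i$ reports $e_i-x$ with $0\le x\le e_i$, another agent $j$ reports $e_j+x$, and the rest report their endowments. The reports sum to $E$, so by Lemma~\ref{lem:ledger} each is met exactly, and $x$ credits pass from $j$ to $i$. Repeating such rounds moves any amount between any two agents. Move the required amounts between the two given agents and a third.
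\end{proof}

We call such a sequence of rounds a \emph{transfer}. The next lemma is the key step. It says that an agent with a moderate debt, facing a large creditor, repays exactly that debt.

\begin{lemma}\label{lem:repay}
Suppose that two agents $i$ and $j$ report $E$ and all others report $0$. If $-e_i\le c_i\le0$ and $c_j\ge E_{-j}$, then $a_i=e_i+c_i$ and $a_j=E-a_i$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ledger} gives $a_j=E-a_i$, and (CF4) gives $a_i\ge e_i+c_i\ge0$. If $a_i>e_i+c_i$, then $a_j<E=\min(d'_j,e_j+c_j)$, contradicting (CF5).
\end{proof}

\subsection{The Manipulation}

We can now collect twice on one loan.

\begin{theorem}\label{thm:main}
For any $n\ge3$ agents and any positive endowments, no mechanism is strategyproof, credit fair, and Pareto efficient.
\end{theorem}

\begin{proof}
Fix a credit-fair and PE mechanism, and let $\varepsilon=\min_i e_i$. We build one demand sequence and compare two runs on it. In the \emph{truthful run}, with balances $c$, all reports are true. In the \emph{deviating run}, with balances $\tilde c$, the only change is that agent~1 reports $0$ in the first round. Demands that we do not mention are zero.

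Reports will sum to at least $E$ in every round, so Lemma~\ref{lem:ledger} always applies. In particular, agent~1's utility equals their allocation in both runs. By Lemma~\ref{lem:transfer}, a transfer changes neither $\tilde c-c$ nor the difference between agent~1's utilities in the two runs. We record only the first three coordinates of $\tilde c-c$.

\medskip\noindent\textbf{The loan.}
In the first round, agent~1 demands $\varepsilon$ and agent~2 demands $E$. In the truthful run, agent~1 receives $\varepsilon$ by (CF4), and agent~2 receives the rest. In the deviating run, agent~2 receives everything. The deviation thus costs agent~1 exactly $\varepsilon$, and
\[
\tilde c-c=(\varepsilon,-\varepsilon,0).
\]

\noindent\textbf{The first repayment.}
Use a transfer to reach $c_1=-\varepsilon$ and $c_3=E_{-3}$, so that $\tilde c_1=0$ and $\tilde c_3=E_{-3}$. Then let agents~1 and~3 demand $E$. By Lemma~\ref{lem:repay} with $(i,j)=(1,3)$, agent~1 receives $e_1-\varepsilon$ in the truthful run and $e_1$ in the deviating run, and agent~3 receives the rest. Agent~1 has recovered $\varepsilon$, and now
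\[
\tilde c-c=(0,-\varepsilon,\varepsilon).
\]

\noindent\textbf{The second repayment.}
Use a transfer to reach $c_2=0$ and $c_1=E_{-1}$, so that $\tilde c_2=-\varepsilon$ and $\tilde c_1=E_{-1}$. Then let agents~1 and~2 demand $E$. By Lemma~\ref{lem:repay} with $(i,j)=(2,1)$, agent~2 receives $e_2$ in the truthful run and $e_2-\varepsilon$ in the deviating run, and agent~1 receives the rest. Agent~1 has gained another $\varepsilon$.

\medskip
In total, the deviation raises agent~1's utility by $-\varepsilon+\varepsilon+\varepsilon=\varepsilon>0$, so the mechanism is not SP.
\end{proof}

If the endowments are integers, then so are all the balances above, and the transfers can move one credit per round. The theorem therefore also holds when endowments, demands, and reports are restricted to integers. The following example is only an illustration.

\begin{example}
For three agents with $e_i=1$, the construction can be carried out in six rounds, of which rounds 2, 4, and 5 are transfers:
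\[
\begin{array}{l|cccccc}
 & t=1 & t=2 & t=3 & t=4 & t=5 & t=6\\
\hline
\text{Demand of agent 1} & 1&2&3&0&0&3\\
\text{Demand of agent 2} & 3&1&0&1&1&3\\
\text{Demand of agent 3} & 0&0&3&2&2&0\\
\hline
\text{Agent 1 receives (truthful)} & 1&2&0&0&0&2\\
\text{Agent 1 receives (deviating)} & 0&2&1&0&0&3
\end{array}
\]
Agent~1's utility rises from $5$ to $6$. The instance of~\cite{ZF} has essentially the same demands, with a single round in place of our rounds 2 and 3. That round is where their tie occurs.
\end{example}

\section{Conclusion}

We have shown that, with at least three agents, credit fairness and Pareto efficiency rule out strategyproofness, whatever the endowments and whether or not the mechanism is anonymous. The reason is that a loan leaves two entries in the ledger, the lender's claim and the borrower's debt, and a third agent allows the lender to collect on each separately.

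Our argument needs the third agent, so it says nothing about pools of two. It also does not determine the shortest horizon on which the three properties conflict, or how small the gain from manipulation can be made by a credit-fair and Pareto efficient mechanism.

\end{document}
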